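# Hidden Markov Nonlinear ICA Without Hidden States: Exact Source Recovery from Time Series with No Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hidden Markov nonlinear ICA learns independent components without labels by assuming that a hidden chain switches the data between a few regimes. Its guarantees require these regimes to exist. We ask what it learns when they do not, and the sources are simply stationary and autocorrelated. We prove that if the slowest source is a Gaussian process, then every maximizer of the expected likelihood recovers it exactly, up to a monotone transformation. The mixing is a general nonlinearity, and the other sources may be non-Gaussian. The fitted model may be any persistent two-state model with modulated means or, more generally, any such model with ordered states. Deflation recovers all Gaussian sources with ordered autocorrelations. For a non-Gaussian slowest source, a leave-one-out variant of EM recovers it at a geometric rate from a large set of initializations. The proofs rest on a supermodular extension of Borell's inequality, which we obtain by an elementary sorting argument.

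## 1 INTRODUCTION

Nonlinear Independent Component Analysis (ICA) seeks the latent sources behind an unknown nonlinear mixture. This is impossible for i.i.d. data (Hyvärinen and Pajunen, 1999), so further structure is needed. Hälvä and Hyvärinen (2020) supply it through a Hidden Markov Model (HMM) whose state modulates the distributions of the components. They prove that this model is identifiable and fit it by maximum likelihood.

Their theorem assumes that the data really switch between finitely many states, with independent observations given those states. As they note in their introduction, change-points need not exist. Many signals vary continuously, and in brain imaging it is debated whether fitted states reflect more than stationary autocorrelation (Liégeois et al., 2017). The method will nevertheless return states and components on such data. Do the components mean anything?

There is reason for doubt. An unrestricted demixing function can bend the data to compensate for the wrong temporal model, and nothing obviously stops it from mixing the sources as it does so.

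In this work we show that, for a natural class of chains, mixing the sources never pays. Although the states are artefacts, the component they modulate is exactly the slowest source (Theorem 3). This holds for every parameter value in the class and every sequence length. We then give a convergent iteration for non-Gaussian sources (Theorem 4) and recover all components in the Gaussian case (Theorem 5). Some restriction on the chain is necessary (Proposition 1).

The explanation has two parts. First, the log-likelihood of an HMM with ordered states is a supermodular function of its observations. Second, among all features with a given marginal distribution, a monotone function of the slowest source maximizes every supermodular criterion at once (Theorem 2).

## 2 BACKGROUND

We first review what is known about recovering autocorrelated sources, and then the rearrangement inequalities that we extend.

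### 2.1 NONLINEAR ICA AND MISSPECIFICATION

The model of Hälvä and Hyvärinen (2020) has been generalized to structured sources (Hälvä et al., 2021) and to switching dynamical systems (Balsells-Rodas et al., 2024, 2026). These identifiability results compare models that both generate the data exactly. Wei (2026) studies source-wise HMM priors experimentally.

For misspecified HMMs, maximum likelihood converges under regularity conditions to the best approximation in relative entropy (Douc and Moulines, 2012). That result does not say what the approximation is. In linear ICA, an incorrect Gaussian likelihood can still separate the sources (Pham and Cardoso, 2001), but there the demixing cannot reshape their distributions.

The closest results concern slow feature analysis. Sprekeler et al. (2014) show that the slowest feature of independent sources with distinct time scales is a monotone function of one source. Klindt et al. (2026) show that maximizing lag-one correlation under a Gaussianity constraint recovers isotropic Gaussian sources up to rotation. It is thus known that such sources can be recovered. However, both objectives are quadratic and are solved by eigenfunctions. The HMM likelihood is not quadratic, couples all time points, and includes an entropy term. To our knowledge, its maximizers on such data have not been determined.

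### 2.2 REARRANGEMENT INEQUALITIES

The following result is due to Borell (1985) for two vectors, to Isaksson and Mossel (2012) for equal correlations, and to Neeman (2014) in general.

**Theorem 1** (Neeman, 2014). *Let $X_1,\dots,X_T$ be jointly Gaussian standard vectors with $\mathrm{Cov}(X_t,X_u)=r_{tu}I$ and $r_{tu}\ge0$. Among sets $E_t$ of prescribed Gaussian measures, parallel half-spaces maximize $\mathbb P(X_t\in E_t\text{ for all }t)$.*

Burchard and Hajaiej (2006) treat supermodular integrands against products of decreasing distance kernels. Bakry and Ledoux (1996) compare the isoperimetry of positively curved diffusions with the Gaussian case. We need supermodular integrands, general autocorrelations and non-Gaussian processes together. Our proof does not use these results.

## 3 HIDDEN MARKOV NONLINEAR ICA FOR DATA WITHOUT REGIMES

### 3.1 MODEL DEFINITION

Let $N,T\ge2$. Times range over $1,\dots,T$ and lags over $1,\dots,T-1$. The data are

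$$\mathbf x^{(t)}=\mathbf f(\mathbf s^{(t)}),$$

where $s_1,\dots,s_N$ are mutually independent stationary processes. Each has finite variance and a positive continuous marginal density. The mixing $\mathbf f$ and all demixing functions $\mathbf g$ are bijections of $\mathbb R^N$ that are locally Lipschitz in both directions. This includes diffeomorphisms and invertible leaky ReLU networks.

We fit the Gaussian model of Hälvä and Hyvärinen with one modulated mean. A chain on $C\ge2$ states has initial law $\pi$ and transition matrix $\mathbf A$. In state $c$, the vector $\mathbf g(\mathbf x)$ is modelled as Gaussian with mean $(\mu_c,0,\dots,0)$ and identity covariance.

**Definition 1.** The model is *ordered* if $\mu_1<\dots<\mu_C$, all entries of $\pi$ and $\mathbf A$ are positive, and $A_{ij}A_{i'j'}>A_{ij'}A_{i'j}$ whenever $i<i'$ and $j<j'$.

For two states, the last condition is persistence: $A_{11}+A_{22}>1$. It also holds for an irreducible continuous-time birth–death chain sampled at regular intervals (Karlin and McGregor, 1959).

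Put $e_c(y)=\exp(\mu_cy-\mu_c^2/2)$ and

$$F(y_1,\dots,y_T)=\log\sum_{c_1,\dots,c_T}\pi(c_1)\prod_{t=2}^TA_{c_{t-1}c_t}\prod_{t=1}^Te_{c_t}(y_t).\tag{1}$$

A *feature* is a real Borel function $\phi$ of $\mathbf s$, or equivalently of $\mathbf x$. Let $D(\phi)$ be the Kullback–Leibler divergence of its law from $\mathcal N(0,1)$, and define

$$\mathcal F(\phi)=\mathbb EF\big(\phi(\mathbf s^{(1)}),\dots,\phi(\mathbf s^{(T)})\big),\qquad \ell(\phi)=\mathcal F(\phi)-TD(\phi).\tag{2}$$

Let $\mathcal L(\mathbf g)$ be the expected log-likelihood of the model relative to the product of the true marginal densities of the $\mathbf x^{(t)}$. This normalization does not depend on the parameters. A change of variables gives

$$\mathcal L(\mathbf g)=\mathcal F(g_1\circ\mathbf f)-T\,\mathrm{KL}\big(\mathbf g(\mathbf x)\,\|\,\mathcal N(0,I)\big)\ \le\ \ell(g_1\circ\mathbf f).\tag{3}$$

Equality holds when $g_2(\mathbf x),\dots,g_N(\mathbf x)$ are standard normal and all $N$ coordinates are independent. Each objective is $-\infty$ when its divergence is infinite. Otherwise it is finite, because $F$ is Lipschitz and the Donsker–Varadhan inequality, applied to $y^2/4$, gives

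$$\mathbb E\phi^2\le4D(\phi)+2\log2.\tag{4}$$

### 3.2 ESTIMATION

Besides the global maximizers of $\mathcal L$, we study a variant of EM in the spirit of pseudo-likelihood (Besag, 1975). Given the current feature $\phi_n$, use the forward–backward algorithm to compute $q_t(c)$, the model's probability of state $c$ at time $t$ given all observations *except* the one at time $t$. Then choose

$$\phi_{n+1}\in\arg\max_\phi\ \frac1T\sum_{t=1}^T\mathbb E\log\sum_cq_t(c)\,e_c\big(\phi(\mathbf s^{(t)})\big)-D(\phi).\tag{5}$$

This update involves a one-dimensional entropy but no Jacobian determinant. All our results concern population objectives.

## 4 RECOVERY THEORY

### 4.1 DEFINITIONS

We measure slowness by how strongly a change at one time propagates to other times.

**Definition 2.** Let $w$ be a stationary process in $\mathbb R^d$. A *representation at time $t$* consists of a random element $\xi$ and Borel maps $\Psi_u$ such that $(\Psi_u(v,\xi))_{u\ne t}$ has the conditional law of $(w^{(u)})_{u\ne t}$ given $w^{(t)}=v$. Let $r\ge0$ be a function of the lag.

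- The process has *memory at most $r$* if, at every $t$, it has a representation in which $\Psi_u(\cdot,\xi)$ is $r(|u-t|)$-Lipschitz.
- For $d=1$, it has *memory at least $r$* if, at every $t$, it has a representation with $\Psi_u(v',\xi)-\Psi_u(v,\xi)\ge r(|u-t|)(v'-v)$ for $v<v'$.

By linear regression, a Gaussian process with autocorrelation $r$ has memory at most $|r|$, and at least $r$ if $r\ge0$.

A stationary diffusion $ds=-U'(s)\,dt+\sqrt2\,dW$ has memory at most $e^{-k\tau}$ at lag $\tau$ if $U''\ge k$, and at least $e^{-K\tau}$ if $U''\le K$. To see this, drive two solutions by the same noise and use reversibility.

A vector of independent processes, each with memory at most $r$, also has memory at most $r$.

**Definition 3.** For $w=(a,b)$ and $w'=(a',b')$ in $\mathbb R\times\mathbb R^d$, write $w\prec_\kappa w'$ if $a'-a>\kappa|b'-b|$. A function has *tilt at most $\kappa$* if $w\prec_\kappa w'$ implies $\phi(w)\le\phi(w')$.

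The relation $\prec_\kappa$ is open and transitive. For smooth $\phi$ and $\kappa>0$, the condition reads $|\nabla_b\phi|\le\kappa\,\partial_a\phi$. For features we take $a=s_1$ and $b=(s_2,\dots,s_N)$, so tilt measures contamination by the other sources.

A function on $\mathbb R^T$ is *supermodular* if its increments in each argument are nondecreasing in the other arguments.

Given a real variable $a$ with positive density, the *rearrangement* $\phi^*$ is the nondecreasing function for which $\phi^*(a)$ has the same law as $\phi$. We use the standard inequality $\|\phi^*-\chi^*\|_1\le\|\phi-\chi\|_1$, and write $\Phi$ for the standard normal distribution function.

### 4.2 GENERAL RESULT

We need two lemmas, proved in Appendix A.

**Lemma 1.** *For an ordered model, the function (1) is Lipschitz and supermodular. Moreover, $\partial_t\partial_{t+1}F\ge\omega(y_t,y_{t+1})$ for a continuous function $\omega$ that is independent of $t$ and $T$ and satisfies $0<\omega(y,y')\le e^{-|y|-|y'|}$.*

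**Lemma 2.** *Let $a$ and $b$ be independent stationary processes in $\mathbb R$ and $\mathbb R^d$. Assume that $a$ has a positive marginal density and memory at least $r>0$, and that $b$ has memory at most $\theta r$, where $0<\theta<1$. Let $F$ be any Lipschitz supermodular function, and let $\phi_1,\dots,\phi_T$ be integrable and nondecreasing in $a$. Then*

$$\mathbb EF\big((\phi_t(a^{(t)},b^{(t)}))_t\big)\le\mathbb EF\big((\phi_t^*(a^{(t)}))_t\big).$$

To prove Lemma 2, we re-sort the values of one $\phi_t$ at a time so as to maximize the objective. Each sweep multiplies the tilt by at most $\theta$, so the dependence on $b$ disappears.

In the Gaussian case the monotonicity hypothesis can be removed by adjoining a fictitious, slightly slower source.

**Theorem 2.** *Let $a$ be a stationary standard Gaussian process with autocorrelation $0\le r<1$. Let $w$ be any stationary process in $\mathbb R^d$ with memory at most $r$. For every Lipschitz supermodular $F$ and all integrable $\phi_1,\dots,\phi_T$,*

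$$\mathbb EF\big((\phi_t(w^{(t)}))_t\big)\le\mathbb EF\big((\phi_t^*(a^{(t)}))_t\big).$$

*Proof.* Take $a$, $w$ and a standard normal $Z$ to be independent, and put $z^{(t)}=\sqrt{1-\varepsilon}\,a^{(t)}+\sqrt\varepsilon Z$. The autocorrelation of $z$ is $r_\varepsilon=(1-\varepsilon)r+\varepsilon>r$. There are finitely many lags, so $r\le\theta r_\varepsilon$ for some $\theta\in(0,1)$.

As a function of $(z,w)$, each $\phi_t(w)$ is constant, hence nondecreasing, in $z$. Lemma 2 therefore bounds the left side by $\mathbb EF((\phi_t^*(z^{(t)}))_t)$. As $\varepsilon\to0$, we have $\phi_t^*(z^{(t)})\to\phi_t^*(a^{(t)})$ almost surely. These variables have a fixed law, so they also converge in $L^1$. ∎

We can now prove the main result.

**Theorem 3.** *Assume that:*

*(i) $s_1$ is a standard Gaussian process with autocorrelation $0\le r<1$;*

*(ii) the other sources have memory at most $r'$, where $r'\le r$ and $r'(1)<r(1)$.*

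*Then, for every ordered model, $\mathcal L$ attains its maximum, which equals the maximum of $\ell$ over all features. Every maximizer satisfies*

$$g_1(\mathbf x)=\psi(s_1)$$

*for a $C^1$ diffeomorphism $\psi$ of $\mathbb R$.*

*Proof.* **Step 1: rearrangement increases the likelihood.** Let $\phi$ be an integrable feature with continuous distribution function $H$. Let $\phi^*=H^{-1}(\Phi(s_1))$, where $H^{-1}$ is the quantile function. Put

$$K(y,y')=\mathbb P\big(\phi(\mathbf s^{(1)})>y,\ \phi(\mathbf s^{(2)})>y'\big),$$

and define $K^*$ likewise from $\phi^*$.

The process $\mathbf s$ has memory at most $r$. Theorem 2, applied to indicators and the supermodular function $\min(y_1,y_2)$, gives $K\le K^*$.

Now let $B(y,y')=\int_{-\infty}^y\int_{-\infty}^{y'}\omega$. By Lemma 1, $F-\sum_{t<T}B(y_t,y_{t+1})$ is Lipschitz and supermodular. Theorem 2 and stationarity give

$$\mathcal F(\phi^*)-\mathcal F(\phi)\ge(T-1)\,\delta(\phi),\qquad \delta(\phi):=\iint\omega\,(K^*-K)\ge0.\tag{6}$$

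Since $D(\phi^*)=D(\phi)$, rearrangement does not decrease $\ell$, and any maximizer of $\ell$ has $\delta(\phi)=0$. Here we use that a feature with finite $D$ is integrable and has no atoms.

**Step 2: the equality case.** Suppose $\delta(\phi)=0$. Then $K=K^*$ almost everywhere, and so everywhere by right continuity. Hence $\zeta=\Phi^{-1}\circ H\circ\phi$ is standard normal with lag-one correlation $\rho:=r(1)$. We show that $\zeta=\pm s_1$, using standard arguments on maximal correlation (Witsenhausen, 1975; Ollivier, 2009).

Let $b=(s_2,\dots,s_N)$, $\rho'=r'(1)$ and $Ph(v)=\mathbb E[h(b^{(2)})\mid b^{(1)}=v]$. Both $P$ and its adjoint preserve means and multiply Lipschitz constants by at most $\rho'$. For a centred Lipschitz $h$ with $\|h\|_2=1$, the spectral theorem and Jensen's inequality give

$$\|Ph\|_2^{2n}\le\langle h,(P^*P)^nh\rangle\le(\rho')^{2n}\,\mathrm{Lip}(h)\,\big(\mathbb E|b-\mathbb Eb|^2\big)^{1/2}.$$

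Taking roots and using the density of Lipschitz functions, we find that $P$ has norm at most $\rho'$ on centred functions.

Expand $\zeta=\sum_kh_k(s_1)\zeta_k(b)$ in the orthonormal Hermite polynomials $h_k$. Since $\mathbb E\zeta_0=0$,

$$\rho=\sum_{k\ge0}\rho^k\langle\zeta_k,P\zeta_k\rangle\le\sum_{k\ge1}\rho^k(\mathbb E\zeta_k)^2+\rho'\sum_{k\ge0}\operatorname{Var}\zeta_k.$$

The weights $(\mathbb E\zeta_k)^2$ and $\operatorname{Var}\zeta_k$ sum to one. Every coefficient except that of $(\mathbb E\zeta_1)^2$ is less than $\rho$. Thus $\zeta=\pm s_1$, and

$$\phi=H^{-1}(\Phi(\pm s_1))\quad\text{almost surely.}\tag{7}$$

**Step 3: existence and regularity.** By Step 1, $\ell$ has a maximizing sequence of nondecreasing functions of $s_1$. By (4) and the Lipschitz property, $\mathcal F\le\text{const}\cdot(1+\sqrt D)$. The divergences and second moments along the sequence are therefore bounded.

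Along a subsequence the laws converge weakly, so their quantile functions converge almost everywhere and in $L^1$. Since $\mathcal F$ is continuous in $L^1$ and the divergence is lower semicontinuous, the limit maximizes $\ell$.

Let $\phi$ be any maximizer, and let $p$ be the density of $Y=\phi(\mathbf s)$. For $\eta\in C_c^\infty(\mathbb R)$ and small $|\varepsilon|$,

$$D(\phi+\varepsilon\,\eta\circ\phi)=D(\phi)+\mathbb E\big[\varepsilon Y\eta(Y)+\tfrac12\varepsilon^2\eta(Y)^2-\log(1+\varepsilon\eta'(Y))\big].$$

Differentiating $\ell$ at $\varepsilon=0$ gives $\mathbb E[(m(Y)-Y)\eta(Y)+\eta'(Y)]=0$, where

$$m(y)=\frac1T\sum_t\mathbb E\big[\partial_tF\mid\phi(\mathbf s^{(t)})=y\big]$$

is bounded. So $p'=(m-y)p$ in the sense of distributions, and $p(y)$ is a positive multiple of $\exp\int_0^y(m(u)-u)\,du$. In particular, $p$ is positive and continuous. By (7), $\phi=\psi(s_1)$ for a $C^1$ diffeomorphism $\psi$.

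Finally, let $H_j$ be the distribution function of $s_j$. The demixing function

$$\mathbf g(\mathbf f(\mathbf s))=\big(\psi(s_1),\Phi^{-1}(H_2(s_2)),\dots,\Phi^{-1}(H_N(s_N))\big)$$

gives equality in (3). Hence $\max\mathcal L=\max\ell$, and the first coordinate of every maximizer of $\mathcal L$ maximizes $\ell$. ∎

#### 4.2.1 Comments on the assumptions of Theorem 3

Assumption (i) restricts the temporal dependence of $s_1$ but not its marginal, since a componentwise transformation can be absorbed into $\mathbf f$. No Markov property is needed. If all sources are Gaussian, (ii) holds when $|r_j|\le r_1$ for $j\ge2$ at every lag, strictly at lag one.

The theorem holds for each parameter value, so it also describes any joint maximizer over ordered models. The gap $\delta(\phi)$ in (6) does not depend on $T$, so the loss per observation from mixing the sources does not vanish for long sequences.

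With two states, the form of the emissions is immaterial to the shape of a maximizer. The next result covers variance modulation and general exponential families, though it does not assert existence.

**Corollary 1.** *Assume (i) and (ii). Fit a two-state model with positive $\pi$ and $\mathbf A$, with $A_{11}+A_{22}>1$, and with any positive emission densities $p_1,p_2$ for $\mathbf g(\mathbf x)$. Suppose $\mathbf g$ maximizes $\mathcal L$ with a finite value, and the log-odds $\log(p_2/p_1)(\mathbf g(\mathbf x))$ is integrable and has no atoms. Then the log-odds is almost surely a monotone function of $s_1$.*

In contrast, the condition on the chain cannot simply be dropped. Additional unordered states can make a mixture of sources preferable.

**Proposition 1.** *Let $N=2$, and let the sources be Gaussian AR(1) processes with coefficients $0<\rho_2<\rho_1<1$. There is a model with distinct means and positive $\pi$ and $\mathbf A$ for which $\sup_\phi\ell(\phi)$ strictly exceeds the supremum over functions of a single source.*

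Both statements are proved in Appendix A.

### 4.3 RECOVERY WITH NON-GAUSSIAN COMPONENTS

When the slowest source is not Gaussian, we prove optimality only among features that are monotone in it. We can still show that the iteration (5) finds this source (proof in Appendix A).

**Theorem 4.** *Assume that $s_1$ has memory at least $r>0$ and the other sources have memory at most $\theta r$, where $0<\theta<1$. Fit an ordered model.*

*(a) Among features nondecreasing in $s_1$, the maximum of $\ell$ is attained by a strictly increasing function of $s_1$ alone.*

*(b) Let $\phi_0$ have an atomless law and tilt at most $\kappa<\infty$. Every update (5) has a solution, and every resulting $\phi_n$ agrees almost surely with a function of tilt at most $\theta^n\kappa$. Writing $H_{\phi_n}$ for its distribution function,*

$$\mathbb E\big|H_{\phi_n}(\phi_n(\mathbf s))-H_1(s_1)\big|\to0.$$

*The error is $O(\theta^n)$ if $s_1$ has a bounded density. The same holds if the ordered model is changed arbitrarily between updates.*

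The initial tilt need not be small. Under linear mixing, for example, almost every linear feature qualifies after a choice of sign. The theorem covers diffusions with $\sup U_1''<\inf U_j''$ for all $j\ge2$, including those whose slowest source moves in a double well.

### 4.4 RECOVERY OF ALL GAUSSIAN COMPONENTS

As in linear ICA, further components can be found by deflation, with independence in place of orthogonality (proof in Appendix A).

**Theorem 5.** *Let all sources be standard Gaussian processes, with autocorrelations $1>r_1\ge\dots\ge r_N\ge0$ and $r_N(1)>0$.*

*(a) Suppose the values $r_j(1)$ are distinct. For $n=1,\dots,N$, let $\phi_n$ maximize $\ell$ for an ordered model, subject to $\phi_n(\mathbf s)$ being independent of $(\phi_1(\mathbf s),\dots,\phi_{n-1}(\mathbf s))$ at the same time point. These maximizers exist, and necessarily $\phi_n=\psi_n(s_n)$ almost surely.*

*(b) Suppose $r_1=\dots=r_N$. Fit $N$ independent ordered chains jointly, with the $n$th modulating the mean of $g_n(\mathbf x)$. Then $\mathcal L$ attains its maximum, and every maximizer satisfies $g_n(\mathbf x)=\psi_n((\mathbf R\mathbf s)_n)$ for an orthogonal matrix $\mathbf R$.*

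*In both cases the $\psi_n$ are $C^1$ diffeomorphisms of $\mathbb R$.*

The rotation in (b) is unavoidable, since it preserves the law of the source process.

## 5 CONCLUSION

We showed that hidden Markov nonlinear ICA can recover sources exactly from data that contain no regimes. With ordered states, its likelihood enforces a slowness principle through rearrangement. A fitted component can therefore be a true source even when the fitted states are only noisy levels of a continuous signal.

Three questions remain open: global optimality for a non-Gaussian slowest source, joint estimation with unequal autocorrelations, and cyclic chains such as those in the experiments of Hälvä and Hyvärinen.

## Appendix A: Proofs

**Proof for Lemma 1.** Under the posterior law of the states given $y_1,\dots,y_T$,

$$\partial_tF=\mathbb E\mu_{c_t},\qquad \partial_t\partial_uF=\mathrm{Cov}(\mu_{c_t},\mu_{c_u}).$$

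The first identity gives the Lipschitz property. By Definition 1, the posterior $Q$ on $\{1,\dots,C\}^T$ satisfies $Q(c\vee c')Q(c\wedge c')\ge Q(c)Q(c')$. Under such a law, increasing functions have nonnegative covariance (Fortuin et al., 1971). Hence $F$ is supermodular.

The posterior of $(c_t,c_{t+1})$ has the form $Q_{ij}\propto\alpha_ie_i(y_t)A_{ij}e_j(y_{t+1})\beta_j$. Here $\alpha$ lies in the convex hull of $\pi$ and the rows of $\mathbf A$, and $\beta$ lies in the convex hull of the all-ones vector and the columns of $\mathbf A$. Both hulls are compact sets of positive vectors. The covariance equals

$$\sum_{i<i',\,j<j'}(\mu_{i'}-\mu_i)(\mu_{j'}-\mu_j)(Q_{ij}Q_{i'j'}-Q_{ij'}Q_{i'j})>0.$$

Its minimum over $(\alpha,\beta)$ is a positive continuous function of $(y_t,y_{t+1})$. Let $\omega(y,y')$ be the smaller of this function and $e^{-|y|-|y'|}$. ∎

The proof of Lemma 2 uses three further lemmas. The first is the usual exchange argument of monotone comparative statics (Topkis, 1978), applied to the order $\prec_\kappa$. For indicator functions, the resulting iteration resembles threshold dynamics (Merriman et al., 1994). In all three, $w=(a,b)$ is as in Lemma 2.

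**Lemma 3.** *Let $G(y,w)$ be Borel and uniformly Lipschitz in $y$, with $G(0,w)=0$. Assume that*

$$G(y',w')-G(y,w')>G(y',w)-G(y,w)\quad\text{whenever }y<y',\ w\prec_\kappa w'.\tag{8}$$

*Given a law $\nu$ with finite mean, $\mathbb EG(Y,w)$ attains its maximum over couplings of $Y\sim\nu$ with $w$. Every maximizer has the form $Y=\phi(w)$ with $\phi$ of tilt at most $\kappa$.*

*Proof.* Apply Lusin's theorem to $G(y,\cdot)$ for all rational $y$. By the Lipschitz property, $G$ is then jointly continuous on $\mathbb R\times E$ for compact sets $E$ of probability arbitrarily close to one. Truncation and Tietze extension show that $\mathbb EG(Y,w)$ is continuous under weak convergence of joint laws, provided the law of $w$ is fixed and the variables $Y$ are uniformly integrable. The couplings form a weakly compact set, so a maximizer exists.

Let $S$ be the support of a maximizer. Suppose it contains $(y',w)$ and $(y,w')$ with $y<y'$ and $w\prec_\kappa w'$. These relations persist on small neighbourhoods of the two points. Remove the same small multiple of the conditional law on each neighbourhood, pair the removed points independently, and exchange their first coordinates. This preserves both marginals and, by (8), strictly increases the objective. So no such pair exists.

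Define

$$\phi(w)=\sup\{y:(y,v)\in S,\ v\prec_\kappa w\}.$$

For every $w$, both $\{v:v\prec_\kappa w\}$ and $\{v:w\prec_\kappa v\}$ have positive probability, so $\phi$ is finite. It is lower semicontinuous and has tilt at most $\kappa$.

Every $(y,(a,b))\in S$ satisfies $\phi(a,b)\le y\le\phi(a+\varepsilon,b)$ for all $\varepsilon>0$. For each $b$, the function $\phi(\cdot,b)$ has countably many jumps. Since $a$ has no atoms and is independent of $b$, we get $Y=\phi(w)$ almost surely. ∎

**Lemma 4.** *Fix $t$. Let $F$ be Lipschitz and supermodular, and let $\phi_u$ have tilt at most $\kappa$ for $u\ne t$. Combine the representations of $a$ and $b$ at time $t$ into maps $\Psi_u$, and put*

$$G_t(y,w)=\mathbb E_\xi\big[F(\dots,y,\dots)-F(\dots,0,\dots)\big],$$

*where the displayed argument is in position $t$ and position $u\ne t$ holds $\phi_u(\Psi_u(w,\xi))$. Then $G_t$ satisfies the non-strict form of (8) with $\theta\kappa$ in place of $\kappa$.*

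*Proof.* Let $w\prec_{\theta\kappa}w'$, and write $r=r(|u-t|)$. The first coordinate of $\Psi_u(w',\xi)-\Psi_u(w,\xi)$ is at least $r(a'-a)>\kappa\theta r|b'-b|$. The remaining coordinates have norm at most $\theta r|b'-b|$. Hence $\Psi_u(w,\xi)\prec_\kappa\Psi_u(w',\xi)$.

Passing from $w$ to $w'$ therefore decreases none of the other arguments of $F$. Supermodularity completes the proof. ∎

**Lemma 5.** *Let $\phi$ have tilt at most $\kappa$ and distribution function $H$, and let $(\tilde a,\tilde b)$ have the marginal law of $w$. For every fixed $(a,b)$,*

$$H(\phi(a,b))\ge\mathbb P\big(\tilde a<a-\kappa|\tilde b-b|\big),\qquad H(\phi(a,b)-)\le\mathbb P\big(\tilde a\le a+\kappa|\tilde b-b|\big).$$

*Proof.* On the first event, $\phi(\tilde a,\tilde b)\le\phi(a,b)$. Outside the second, $\phi(\tilde a,\tilde b)\ge\phi(a,b)$. ∎

**Proof for Lemma 2.** Both sides are continuous in each $\phi_t\in L^1$. Each $\phi_t$ can be approximated by a constant plus a positive combination of indicators of its superlevel sets. Up to a null set, each such set is $\{a>v(b)\}$ for a Borel function $v$ with values in $[-\infty,\infty]$.

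Approximating $v$ in probability by real Lipschitz functions approximates the indicator in $L^1$, because $\mathbb P(a=v(b))=0$. For Lipschitz $v$, the indicator has tilt at most $\mathrm{Lip}(v)$. We may therefore assume that all $\phi_t$ have tilt at most some $\kappa<\infty$.

Fix $\eta>0$ and consider

$$J=\mathbb EF\big((\phi_t(w^{(t)}))_t\big)+\eta\sum_t\mathbb E[\phi_t(w)\arctan a].$$

As a function of $\phi_t$ alone, $J$ is a constant plus $\mathbb EG(\phi_t(w),w)$, where $G=G_t+\eta y\arctan a$. By Lemma 4, $G$ satisfies (8) for $\theta\kappa$; the added term makes the inequality strict. By Lemma 3, we can replace $\phi_t$ with a function of the same law and tilt at most $\theta\kappa$, without decreasing $J$.

The new function still has tilt at most $\kappa$, so we can do this for $t=1,\dots,T$ in turn. After $n$ such sweeps, all tilts are at most $\theta^n\kappa$.

As $n\to\infty$, both probabilities in Lemma 5 tend to $\mathbb P(\tilde a\le a)$. The $t$th function therefore converges to $\phi_t^*(a)$ whenever this number is a continuity point of its quantile function, which holds almost surely. Its law is fixed, so it also converges in $L^1$. Thus $J(\phi_1,\dots,\phi_T)\le J(\phi_1^*,\dots,\phi_T^*)$. Now let $\eta\to0$. ∎

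**Proof for Corollary 1.** Let $\phi$ be the log-odds plus $1/2$, viewed as a function of $\mathbf s$. With $\mu=(0,1)$ in (1),

$$\mathcal L(\mathbf g)=\mathcal F(\phi)-T\,\mathrm{KL}(\mathbf g(\mathbf x)\,\|\,p_1).$$

If $\phi$ is not a monotone function of $s_1$, Steps 1 and 2 of Theorem 3 give $\mathcal F(\phi^*)>\mathcal F(\phi)$.

Matching the level sets of discretizations of $\phi$ and $\phi^*$ shows that $\phi^*$ is an $L^1$ limit of functions $\phi\circ\mathbf h$, where $\mathbf h$ preserves the marginal law of $\mathbf s$. For $N\ge2$, every measure-preserving map of the unit cube is a limit in measure of smooth measure-preserving diffeomorphisms (Brenier and Gangbo, 2003). Transport this statement by the distribution functions $H_j$, and approximate $\phi$ in $L^1$ by bounded continuous functions. It follows that $\mathbf h$ may be taken to be a diffeomorphism.

For a suitable such $\mathbf h$, the demixing function $\mathbf g\circ\mathbf f\circ\mathbf h\circ\mathbf f^{-1}$ has the same divergence and a larger $\mathcal F$. This contradicts maximality. ∎

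**Proof for Proposition 1.** Let $I_j>0$ be the mutual information between consecutive values of $s_j$, so that $I_2<I_1$. The quantity $\ell(\phi)$ is the expected log ratio of the model's density for the feature sequence to the product of its true marginals. Replacing the model's law by the true joint law can only increase it. By data processing and the Markov property, every function of one source therefore has $\ell\le(T-1)I_1$.

The mutual information between $\mathbf s^{(1)}$ and $\mathbf s^{(2)}$ is $I_1+I_2$. Choose a finite partition of $\mathbb R^2$ into rectangles whose cell index $k(\mathbf s)\in\{1,\dots,C\}$ has lag-one mutual information $I>I_1$. Let $\pi$ and $\mathbf A$ be its marginal and one-step transition probabilities, which are positive, and put $\mu_c=c\Delta$.

Within each rectangle, transform $s_1$ monotonically to a standard normal variable $\xi$, and set $\phi=k\Delta+\xi$. Writing $\mathcal H$ for discrete entropy, the differential entropy of $\phi$ exceeds that of $\xi$ by $\mathcal H(k)-\mathcal H(k\mid\phi)$. Keeping only the path $c_t=k(\mathbf s^{(t)})$ in (1) then gives

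$$\ell(\phi)\ge(T-1)I-T\,\mathcal H(k\mid\phi).$$

As $\Delta\to\infty$, the last term tends to zero. Hence $\ell(\phi)>(T-1)I_1$ for large $\Delta$. ∎

**Proof for Theorem 4.** (a) By Lemma 2, rearranging a feature that is nondecreasing in $s_1$ does not decrease $\ell$. The compactness argument in Step 3 of Theorem 3 gives a maximizer that is a nondecreasing function of $s_1$. It is strictly increasing because its law has no atoms.

(b) Suppose $\phi_n$ has an atomless law and tilt at most $\kappa_n$. Then it increases strictly along $\prec_{\kappa_n}$. Otherwise it would be constant on a nonempty open set $\{v:w\prec_{\kappa_n}v\prec_{\kappa_n}w'\}$, which has positive probability.

As a function of $y_t$, the quantity $e^F$ is proportional to $\sum_cq_t(c)e_c(y_t)$. Up to a constant, the objective in (5) is therefore $\mathbb EG(\phi(\mathbf s),\mathbf s)-D(\phi)$. Here $G=T^{-1}\sum_tG_t$, with $G_t$ built from $\phi_n$ as in Lemma 4. The strict monotonicity of $\phi_n$ and the inequality $\partial_t\partial_{t+1}F>0$ make (8) strict for $\theta\kappa_n$.

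Maximize this objective over all joint laws of $(Y,\mathbf s)$, allowing $Y$ to be random given $\mathbf s$. By (4), a maximizing sequence has bounded second moments. The continuity shown in Lemma 3 and the lower semicontinuity of the divergence then give a maximizer.

Every maximizer is optimal among couplings with its own marginal. By Lemma 3, it is a feature of tilt at most $\theta\kappa_n$. So (5) has solutions, and all of them have this form. Their divergence is finite, so their laws have no atoms and the induction continues. Each step uses only that the current model is ordered.

Lemma 5 and dominated convergence give the stated limit. If the density of $s_1$ is bounded by $M$, the same lemma bounds the error by $M\theta^n\kappa\,\mathbb E|b-\tilde b|$, where $\tilde b$ is an independent copy of $b$. ∎

**Proof for Theorem 5.** A standard normal feature $\zeta$ with Hermite coefficients $\hat\zeta_\alpha$ has lag-one correlation

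$$\sum_{\alpha\ne0}\hat\zeta_\alpha^2\prod_jr_j(1)^{\alpha_j},\qquad\text{where }\sum_{\alpha\ne0}\hat\zeta_\alpha^2=1.\tag{9}$$

(a) By induction, the constraint at stage $n$ is independence from $\mathbf s_{<n}=(s_1,\dots,s_{n-1})$. Condition on the entire paths of these sources. Almost surely, each function $\phi(\mathbf s_{<n}^{(t)},\cdot)$ of the remaining sources has the same law as $\phi$. The remaining sources have memory at most $r_n$. Applying Theorem 2 conditionally gives Step 1 of Theorem 3 with $s_n$ in place of $s_1$.

In the equality case, $\zeta=\Phi^{-1}\circ H\circ\phi$ has lag-one correlation $r_n(1)$ and satisfies $\mathbb E[\zeta\mid\mathbf s_{<n}]=0$. So every multi-index with nonzero weight in (9) involves some $j\ge n$. The corresponding product is less than $r_n(1)$, except for the linear term in $s_n$. Hence $\zeta=\pm s_n$. Step 3 applies unchanged, since all functions of $s_n$ satisfy the constraint.

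(b) Let $\ell_n$ be the objective (2) for the $n$th chain, and put $\phi_n=g_n\circ\mathbf f$. When $\mathcal L(\mathbf g)$ is finite, it equals $\sum_n\ell_n(\phi_n)$ minus $T$ times the divergence of the law of $\mathbf g(\mathbf x)$ from the product of its marginals.

Repeat the proof of Theorem 3, using (9) in Step 2. This shows that $\ell_n$ attains its maximum at a function of any chosen source. It also shows that every maximizer is $\psi_n(\langle\mathbf u_n,\mathbf s\rangle)$ for a unit vector $\mathbf u_n$ and a $C^1$ diffeomorphism $\psi_n$.

Choosing the $n$th source for the $n$th chain attains $\sum_n\max\ell_n$. Every maximizer of $\mathcal L$ must therefore maximize each $\ell_n$ and have independent coordinates. Independence forces the $\mathbf u_n$ to be orthonormal, and they form the rows of $\mathbf R$. ∎
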